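\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\amin}{a_{\min}}

\title{Negatively correlated rounding of covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what it costs to round a column-sparse covering integer program so that the constraints always hold and the variables are negatively correlated. Chen, Harris \& Srinivasan bound joint probabilities by products of \emph{upper estimates} for the marginals, which says nothing about covariances or lower tails.

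We give an expected-polynomial-time rounding scheme whose marginals are exactly $\beta$ times the fractional solution, and whose output is dominated by independent rounding on every supermodular function. Here $\beta=1+2\gamma+O(\ln(1+\sqrt\gamma))$ with $\gamma=\ln(\Delta_1+\amin)/\amin$, where $\Delta_1$ is the largest column sum and $\amin$ is the smallest demand. In particular, the scheme has two-sided Chernoff bounds and loses nothing on any submodular objective.

Negative correlation that survives conditioning turns out to be exponentially more expensive. For set cover with sets of size $\Delta$, our scheme has ratio $(2+o(1))\ln\Delta$. The optimal ratio for strongly Rayleigh, conditionally negatively associated, or negative-regression distributions is exactly $\Delta$.
\end{abstract}

\section{Introduction}

A \emph{covering integer program} (CIP) asks for a cheap vector $x\in\mathbb Z_{\ge0}^n$ with $Ax\ge a$, where $A\in[0,1]^{m\times n}$. Set cover is the case of a $0/1$ matrix with unit demands. The relevant parameters are
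$$
\Delta_0=\max_i\#\{k:A_{ki}>0\},\qquad \Delta_1=\max_i\sum_kA_{ki},\qquad \amin=\min_ka_k .
$$
After a standard normalization \cite{CHS} we may assume $\Delta_1,\amin\ge1$. A \emph{fractional solution} is a vector $\hat x\in\mathbb R^n_{\ge0}$ with $A\hat x\ge a$. A rounding scheme has \emph{ratio} $\beta$ if its output $x$ is always feasible and $\bE[x]\le\beta\hat x$.

Independent rounding needs a scaling factor that grows with $\log m$, and even then it can fail. Srinivasan \cite{S06} obtained approximation ratios depending only on $\Delta_0$ and $\amin$. Chen, Harris \& Srinivasan \cite{CHS} used partial resampling to reach ratio $1+\gamma_0+O(\ln(1+\sqrt{\gamma_0}))$, where $\gamma_0=\ln(\Delta_1+1)/\amin$. Chekuri \& Quanrud \cite{CQ} gave a simpler algorithm, with a better second-order term for large $\gamma_0$.

For multi-criteria problems, \cite{CHS} also proves that the randomly rounded bits satisfy
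$$
\Pr\Bigl(\bigwedge_{i\in R}x_i=1\Bigr)\le\prod_{i\in R}\rho_i ,
$$
where $\rho_i$ is their upper bound on $\bE[x_i]$. This gives upper-tail concentration. Since $\rho_i$ is not the true marginal, it does not determine the sign of any covariance. Indeed, covering constraints tend to create positive correlation. A uniformly random $0/1$ solution of $x_1+x_2\ge1$, $x_2+x_3\ge1$ has $\bE[x_1x_3]=2/5>9/25=\bE[x_1]\bE[x_3]$.

Negative correlation with respect to the true marginals is available for more structured systems: cardinality constraints \cite{S01}, matroids \cite{CVZ}, and edges at a common vertex of a bipartite graph \cite{GKPS}. Bansal \cite{B19} combines iterated rounding with exact marginals and weakened Chernoff bounds. Duppala et al.\ \cite{DLLSV} ask for negatively dependent distributions on wider classes of set systems. For CIPs one can round each constraint separately and take the coordinatewise maximum. This gives ratio $O(\Delta_0)$, and we know of no better earlier bound that is independent of $m$.

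This paper asks what ratio is needed for negative correlation, and how the answer depends on the notion used.

\subsection{Our contributions}

A function $\phi$ is \emph{supermodular} if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$.

\begin{definition}[\cite{Hu}]
A random vector $x$ is \emph{negatively supermodular dependent} (NSD) if $\bE[\phi(x)]\le\bE[\phi(x^\perp)]$ for every supermodular $\phi$. Here $x^\perp$ has independent coordinates with the same marginal laws as $x$.
\end{definition}

Our bounds use the parameter
$$
\gamma=\frac{\ln(\Delta_1+\amin)}{\amin}\le\gamma_0+\frac{\ln\amin}{\amin}.
$$

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Given a fractional solution $\hat x$ and any $\beta\ge1+2\gamma+c\ln(1+\sqrt\gamma)$, we can generate in expected polynomial time an NSD vector $x$ such that
$$
\bE[x]=\beta\hat x,\qquad\text{and}\qquad Ax\ge a,\quad \lfloor\beta\hat x\rfloor\le x\le\lceil\beta\hat x\rceil\quad\text{with probability one.}
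$$
\end{theorem}

The algorithm is not told any objective function, so the following consequences all hold at once.
\begin{enumerate}
\item We have $\bE[\prod_ig_i(x_i)]\le\prod_i\bE[g_i(x_i)]$ whenever the functions $g_i\ge0$ are all non-decreasing or all non-increasing. This includes pairwise negative correlation and both cylinder inequalities.
\item Every non-negative linear function of $x$ obeys the Chernoff bounds of independent rounding, in both tails, around its exact mean.
\item Every submodular $f$, of any sign and not necessarily monotone, has $\bE[f(x)]\ge\bE[f(x^\perp)]$. This is the submodular dominance of \cite{CVZ,QS}.
\item If $f$ is monotone submodular, then $e^{-\lambda f}$ is supermodular for $\lambda>0$. So the exponential-moment bounds for the lower tail of $f(x^\perp)$ also apply to $f(x)$; compare \cite{DLLSV}.
\end{enumerate}
Multiplicity constraints $x\le d$ can be met exactly, with ratio $2\ln\Delta_0+O(\log\log\Delta_0)$.

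Next we compare different notions of negative dependence. The \emph{price} of a property of distributions is the infimum of those $\beta$ for which the following holds: for every set cover instance with sets of size at most $\Delta$, and every fractional solution $\hat x$, some random cover $x\in\{0,1\}^n$ has the property and satisfies $\bE[x]\le\beta\hat x$.

We call a distribution \emph{zero-conditionally negatively correlated} (ZNC) if its coordinates are pairwise negatively correlated after conditioning any set of coordinates to be zero.

\begin{theorem}\label{price}
Let $\Delta\ge2$.
\begin{enumerate}
\item[(a)] The prices of pairwise negative correlation, negative cylinder dependence, and NSD lie between $(1-o(1))\ln\Delta$ and $(2+o(1))\ln\Delta$.
\item[(b)] Every property that is implied by the strongly Rayleigh property and implies ZNC has price exactly $\Delta$.
\end{enumerate}
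\end{theorem}

Part (b) covers the strongly Rayleigh and Rayleigh properties, conditional negative association, and negative regression; see \cite{BBL,GV} for these notions.

Two gaps remain. We do not know whether the factor $2$ in part (a) is necessary; for a single linear objective, \cite{CHS,CQ} do better by that factor. We also do not determine the price of ordinary negative association, which implies NSD \cite{CV} and so lies between $(1-o(1))\ln\Delta$ and $\Delta$.

\subsection{Outline}

Section~\ref{sec:alg} develops the rounding algorithm for constraints of the form ``choose at least $b$ elements of $S$.'' Section~\ref{sec:cip} reduces general CIPs to this case, and Section~\ref{sec:mult} adds multiplicity constraints. Section~\ref{sec:lb} proves Theorem~\ref{price}. Appendix~\ref{app:lll} compares our method with the Lov\'asz Local Lemma and gives the sources of the techniques.

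\subsection{Notation}

We identify $0/1$ vectors with subsets of $[n]=\{1,\dots,n\}$, and abbreviate $y\cup\{i\}$ and $y\setminus\{i\}$ to $y+i$ and $y-i$. The indicator of a statement $\mathcal P$ is $[[\mathcal P]]$, and row $k$ of $A$ is $A_k$. Inputs are rational. Every coin in Section~\ref{sec:alg} then has a rational bias of polynomial length, so the sampling is exact.

\section{The rounding algorithm}\label{sec:alg}

Fix $p\in(0,1)^n$. Let $\mu$ be the product measure with marginals $p$, and let $o_i=p_i/(1-p_i)$. In this section the constraints are
$$
|X\cap S_k|\ge b_k\qquad(k=1,\dots,m),
$$
with integers $b_k\ge1$. Each constraint also has an integer \emph{target} $N_k$ with $b_k<N_k\le|S_k|$, which should be thought of as a typical value of $|X\cap S_k|$. For $Y\sim\mu$, define
$$
\delta_k=\frac{\Pr(|Y\cap S_k|<b_k)}{\Pr(|Y\cap S_k|=N_k)},\qquad
\epsilon_k=\delta_k\max\Bigl(N_k,\sum_{i\in S_k}o_i\Bigr).
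$$

\begin{theorem}\label{core}
Suppose we are given $\tau\in(0,1/10]$ and $\sigma_1,\dots,\sigma_m>0$ such that
\begin{equation}\label{cond}
2\epsilon_ke^{\tau N_k}\le\sigma_k^2\quad\text{for all $k$},\qquad\qquad
\sum_{k:\,i\in S_k}b_k\sigma_k\le\tau\quad\text{for all $i$}.
\end{equation}
Then in expected polynomial time we can sample an NSD set $X$, with marginals $p$, that satisfies every constraint.
\end{theorem}

Throughout, the constraints are numbered so that $\sigma_1\ge\dots\ge\sigma_m$.

\subsection{Pairing repairs with deletions}

Let $\phi$ be supermodular, let $z\subset y$, and let $d=|y\setminus z|$. If we add the elements of $y\setminus z$ to $z$ one at a time, then the increment due to $i$ is at most $\phi(y)-\phi(y-i)$. Summing gives
\begin{equation}\label{exchange}
\sum_{i\in y\setminus z}\phi(y-i)\le\phi(z)+(d-1)\phi(y).
\end{equation}
So we may take one unit of probability from an infeasible set $z$ and $d-1$ units from a superset $y$, and put one unit on each set $y-i$. No supermodular expectation increases. The difficulty is to show that $y$ always has enough probability to give, and to decide locally when to take it.

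We choose the pairs $(z,y)$ by a monotone coupling. By Proposition~\ref{coupling}, there is a distribution $\nu_k$ on pairs $u\subset v\subseteq S_k$ such that $u$ has the law of $Y\cap S_k$ given $|Y\cap S_k|<b_k$, and $v$ has the law of $Y\cap S_k$ given $|Y\cap S_k|=N_k$. Both conditional laws $\nu_k(v\mid u)$ and $\nu_k(u\mid v)$ can be sampled in polynomial time.

Call $(z,y)$ a \emph{$k$-pair} if $z\subset y$, the two sets agree outside $S_k$, and $u=z\cap S_k$, $v=y\cap S_k$ have $|u|<b_k$, $|v|=N_k$. For a $k$-pair, Bayes' rule gives
\begin{equation}\label{bayes}
\mu(z)\,\nu_k(v\mid u)=\delta_k\,\mu(y)\,\nu_k(u\mid v).
\end{equation}

Our algorithm is the following. It uses a subroutine RATIO, which is specified in Lemma~\ref{ratio}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Draw $X\sim\mu$
\For{$k=1,\dots,m$}
  \If{$|X\cap S_k|<b_k$} \Comment{repair}
    \State Set $u=X\cap S_k$, draw $v\sim\nu_k(\cdot\mid u)$, and draw $i$ uniformly from $v\setminus u$
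    \State $X\gets(X\cup v)-i$
  \ElsIf{$|X\cap S_k|=N_k$} \Comment{possible deletion}
    \State Set $v=X\cap S_k$, draw $u\sim\nu_k(\cdot\mid v)$, and draw $i$ uniformly from $v\setminus u$
    \State $\rho\gets\text{RATIO}\bigl(k-1,\ (X\setminus S_k)\cup u,\ X\bigr)$
    \State With probability $\delta_k(|v\setminus u|-1)\rho$, set $X\gets X-i$
  \EndIf
\EndFor
\State \Return $X$
\end{algorithmic}
\caption{The EXCHANGE algorithm}
\end{algorithm}

We now write down the intended density of $X$ with respect to $\mu$. For $u\subseteq v\subseteq S_k$ with $|u|<b_k$, let
$$
\omega_k(u,v)=\begin{cases}
-\delta_k(|v\setminus u|-1)\,\nu_k(u\mid v)&\text{if }|v|=N_k,\\[2pt]
\delta_k\sum_{i\in S_k\setminus v}o_i\,\nu_k(u\mid v+i)&\text{if }|v|=N_k-1.
\end{cases}
$$
For all other pairs let $\omega_k(u,v)=0$. Note that $\sum_u|\omega_k(u,v)|\le\epsilon_k$ for every $v$. Define $h_0=1$ and
\begin{equation}\label{rec}
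h_k(y)=[[\,|y\cap S_k|\ge b_k]]\;h_{k-1}(y)+\sum_u\omega_k(u,y\cap S_k)\;h_{k-1}\bigl((y\setminus S_k)\cup u\bigr).
\end{equation}
At this point $h_k$ is just a real-valued function, and we do not assume that it is non-negative. By induction, $h_k(y)=0$ whenever $y$ violates one of the first $k$ constraints.

\begin{lemma}\label{ratio}
Suppose that $y$ satisfies the first $t$ constraints and that $z\subseteq y$. There is an expected-polynomial-time procedure $\textup{RATIO}(t,z,y)$ whose output $\rho$ satisfies
$$
0\le\rho\le e^{\tau|y\setminus z|},\qquad\qquad \bE[\rho]\,h_t(y)=h_t(z).
$$
\end{lemma}

We prove this in the next two subsections. First we deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{core}]
We show by induction that $X$ has law $\mu h_k$ after $k$ iterations. Assume this for $k-1$. Then $X$ satisfies the first $k-1$ constraints, so the call in line 8 is legal. The probability in line 9 is at most $\epsilon_ke^{\tau N_k}\le\tau^2/2<1$.

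Fix a $k$-pair $(z,y)$, and let $d=|y\setminus z|$. The repair branch selects this pair with probability
$$
F(z,y)=\mu(z)\,h_{k-1}(z)\,\nu_k(v\mid u)\ge0 .
$$
By Lemma~\ref{ratio} and (\ref{bayes}), the other branch selects this pair and makes a deletion with probability
$$
\mu(y)\,h_{k-1}(y)\,\nu_k(u\mid v)\,\delta_k(d-1)\,\bE[\rho]=(d-1)F(z,y).
$$
(If $y$ violates an earlier constraint, then so does $z$, and both probabilities are zero.) In either case the new state is $y-i$, with $i$ uniform in $y\setminus z$. Writing $\mathbf 1_y$ for a point mass, iteration $k$ therefore changes the law of $X$ by
\begin{equation}\label{change}
\sum_{k\text{-pairs }(z,y)}F(z,y)\Bigl(\sum_{i\in y\setminus z}\mathbf 1_{y-i}-\mathbf 1_z-(d-1)\mathbf 1_y\Bigr).
\end{equation}
This removes all mass from sets that violate constraint $k$. Using (\ref{bayes}) and $\mu(y)=o_i\,\mu(y-i)$, the remaining terms are exactly the two cases in the definition of $\omega_k$. So the new law is $\mu h_k$.

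In particular, the output satisfies every constraint. By (\ref{exchange}) and (\ref{change}), no iteration increases $\bE[\phi(X)]$ for supermodular $\phi$. Taking $\phi(X)=\pm[[i\in X]]$ shows that the marginals are $p$, and so $X$ is NSD.
\end{proof}

\subsection{Expanding the density}

We first treat the case $z=y-i$ of Lemma~\ref{ratio}. Fix $t,y,i$ for this subsection and the next. We may assume that $y-i$ satisfies the first $t$ constraints, since otherwise $\rho=0$ works. Introduce an extra index $*=t+1$, and (for these two subsections only) set $S_*=\{i\}$ and $N_*=1$.

Unrolling (\ref{rec}) gives a sum over ways of removing elements from $y$. A \emph{history on} $\Gamma\subseteq[t+1]$ is a family of pairwise disjoint non-empty sets $D_l\subseteq y\cap S_l$, for $l\in\Gamma$. Put
$$
y_k=y\setminus\bigcup_{l\in\Gamma,\ l>k}D_l .
$$
The \emph{weight} of the history is the product, over $k=1,\dots,t$, of the factors
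$$
\omega_k(y_{k-1}\cap S_k,\ y_k\cap S_k)\quad\text{if }k\in\Gamma,\qquad\qquad
[[\,|y_k\cap S_k|\ge b_k]]\quad\text{if }k\notin\Gamma .
$$
Let $W(\Gamma)$ be the total weight of the histories on $\Gamma$. Then $W(\emptyset)=W(\{*\})=1$, and
\begin{equation}\label{expand}
h_t(y)=\sum_{\Gamma\not\ni*}W(\Gamma),\qquad\qquad h_t(y-i)=\sum_{\Gamma\ni*}W(\Gamma).
\end{equation}

The usual dependency graph of the constraints has unbounded degree, so we use a sparser graph that depends on $y$. For $k\le t$, list $y\cap S_k$ in increasing order. Call two of its elements \emph{$k$-close} if their positions in this list differ by at most $b_k$; each element is $k$-close to itself. Define a graph on $[t+1]$ by joining distinct $l,l'$ if, for some $k\le\min(l,l')$, an element of $y\cap S_l$ is $k$-close to an element of $y\cap S_{l'}$. In particular, $l$ and $l'$ are adjacent if $y\cap S_l\cap S_{l'}\ne\emptyset$.

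\begin{proposition}\label{factor}
If $\Gamma,\Gamma'$ are disjoint and no edge joins them, then $W(\Gamma\cup\Gamma')=W(\Gamma)W(\Gamma')$.
\end{proposition}
\begin{proof}
No element of $y$ lies in both a set indexed by $\Gamma$ and a set indexed by $\Gamma'$. So histories on $\Gamma\cup\Gamma'$ correspond to pairs of histories on $\Gamma$ and $\Gamma'$. Fix such a pair and an index $k\le t$. Let $E=S_k\cap\bigcup_{l\in\Gamma,\,l\ge k}D_l$, and define $E'$ in the same way from $\Gamma'$.

If $E'=\emptyset$, then the $k^{\text{th}}$ factor for $\Gamma'$ is $[[\,|y\cap S_k|\ge b_k]]=1$, and the factors for $\Gamma$ and $\Gamma\cup\Gamma'$ agree. The case $E=\emptyset$ is symmetric.

Suppose both sets are non-empty. Then $k\notin\Gamma\cup\Gamma'$, since otherwise $k$ would be adjacent to an index on the other side. Choose $j\in E$ and $j'\in E'$ that are consecutive within $E\cup E'$. They are not $k$-close. So at least $b_k$ elements of $y\cap S_k$ lie strictly between them, and none of these is in $E\cup E'$. All three factors then equal one.
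\end{proof}

For $l\le t$ let $\pi_l=\sigma_l^2$, and for $B\subseteq[t]$ let $q(B)=\prod_{l\in B}(1-\pi_l)$. Let $\overline\Gamma$ be the set of indices in $[t]$ that belong to $\Gamma$ or have a neighbor in $\Gamma$.

\begin{proposition}\label{nbr}
If some history on $\Gamma$ has non-zero weight, then $q(\overline\Gamma)\ge\exp\bigl(-\frac\tau3\sum_{l\in\Gamma}N_l\bigr)$.
\end{proposition}
\begin{proof}
Let $J=y\cap\bigcup_{l\in\Gamma}S_l$. If $j\in J$, and $l$ is the largest index in $\Gamma$ with $j\in S_l$, then $j\in y_l\cap S_l$. Non-zero weight forces $|y_l\cap S_l|\le N_l$ for each $l\in\Gamma$. Hence $|J|\le\sum_{l\in\Gamma}N_l$.

For each $l\in\overline\Gamma$ there are $j\in J$, an index $k\le l$, and an element $j'\in S_l$ that is $k$-close to $j$. (For $l\in\Gamma$, take $k=l$ and $j'=j$.) Since $k\le l$, we have $\pi_l\le\sigma_k\sigma_l$. There are at most $2b_k+1\le3b_k$ choices of $j'$, so (\ref{cond}) gives
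$$
\sum_{l\in\overline\Gamma}\pi_l\ \le\ \sum_{j\in J}\ \sum_{k:\,j\in S_k}3b_k\sigma_k\cdot\tau\ \le\ 3\tau^2|J| .
$$
Each $\pi_l$ is at most $\tau^2\le1/100$, so $1-\pi_l\ge e^{-\pi_l/0.99}$. Finally, $3\tau^2/0.99\le\tau/3$.
\end{proof}

For connected $\Gamma$, define
$$
P(\Gamma)=q(\overline\Gamma\setminus\Gamma)\prod_{l\in\Gamma\cap[t]}\pi_l .
$$
Suppose that we \emph{open} each $l\in[t]$ independently with probability $\pi_l$, and open $*$ exactly when $*\in\Gamma$. Then $P(\Gamma)$ is the probability that $\Gamma$ is a component of the open indices.

\begin{proposition}\label{what}
For connected $\Gamma$, we can sample in polynomial time a variable $\widehat W(\Gamma)$ with mean $W(\Gamma)$ such that
$$
\frac{|\widehat W(\Gamma)|}{P(\Gamma)\,q(\overline\Gamma)}\le2^{-|\Gamma\cap[t]|}\,e^{\frac{2\tau}3[[*\in\Gamma]]}.
$$
Moreover, $\widehat W(\{*\})=1$ with probability one.
\end{proposition}
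\begin{proof}
We build a random history, going from $k=t$ down to $k=1$. At each $k\in\Gamma$, with $v=y_k\cap S_k$, we choose $u=y_{k-1}\cap S_k$ with probability $|\omega_k(u,v)|/\epsilon_k$, and abort with the remaining probability. This can be done efficiently:
\begin{itemize}
\item If $|v|=N_k$, draw $u\sim\nu_k(\cdot\mid v)$ and keep it with probability $\delta_k(|v\setminus u|-1)/\epsilon_k$.
\item If $|v|=N_k-1$, choose each $j\in S_k\setminus v$ with probability $\delta_ko_j/\epsilon_k$, draw $u\sim\nu_k(\cdot\mid v+j)$, and keep it if $u\subseteq v$.
\end{itemize}
At each $k\notin\Gamma$, we abort if $|y_k\cap S_k|<b_k$. Return $0$ after an abort. Otherwise return $\prod_{l\in\Gamma\cap[t]}\epsilon_l$ times the sign of the weight of the history. This has mean $W(\Gamma)$.

If the output is non-zero, then Proposition~\ref{nbr} applies. Since $P(\Gamma)\ge q(\overline\Gamma)\prod_{l\in\Gamma\cap[t]}\pi_l$, the ratio in the statement is at most
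$$
e^{\frac{2\tau}3[[*\in\Gamma]]}\prod_{l\in\Gamma\cap[t]}\frac{\epsilon_le^{2\tau N_l/3}}{\pi_l}.
$$
By (\ref{cond}), each term of the product is at most $1/2$.
\end{proof}

\subsection{Estimating ratios of densities}

For $B\subseteq[t]$, define
$$
R(B)=q(B)\sum_{\Gamma\subseteq[t]\setminus B}W(\Gamma),
$$
so that $R(\emptyset)=h_t(y)$. Let $l\in B$. Classify the subsets of $[t]\setminus(B-l)$ according to whether they contain $l$, and if so according to the component $\Gamma$ of $l$. Proposition~\ref{factor} then gives
\begin{equation}\label{gk}
R(B)=(1-\pi_l)\,R(B-l)-\sum_{\substack{\Gamma\subseteq[t]\text{ connected}\\ \Gamma\cap B=\{l\}}}\frac{W(\Gamma)}{q(\overline\Gamma\setminus B)}\,R(B\cup\overline\Gamma).
\end{equation}
Classifying by the component of $*$ in (\ref{expand}) gives, in the same way,
\begin{equation}\label{top}
h_t(y-i)=\sum_{\Gamma\ni*\text{ connected}}\frac{W(\Gamma)}{q(\overline\Gamma)}\,R(\overline\Gamma).
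\end{equation}
We solve the linear system (\ref{gk}) by a random walk.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State $\varsigma\gets1$
\While{$B\ne\emptyset$}
  \State Let $l=\min B$, and open each $l'\in[t]$ afresh with probability $\pi_{l'}$
  \If{$l$ is not open} $B\gets B-l$
  \Else
    \State Let $\Gamma$ be the open component of $l$; if $\Gamma\cap B\ne\{l\}$, \Return $0$
    \State $\lambda\gets-\widehat W(\Gamma)\big/\bigl(P(\Gamma)\,q(\overline\Gamma\setminus B)\bigr)$
    \State With probability $1-|\lambda|$, \Return $0$
    \State $\varsigma\gets\varsigma\cdot\operatorname{sign}(\lambda)$ and $B\gets B\cup\overline\Gamma$
  \EndIf
\EndWhile
\State \Return $\varsigma$
\end{algorithmic}
\caption{The procedure WALK$(B)$}
\end{algorithm}

\begin{proposition}\label{walk}
\textup{WALK} runs in expected polynomial time, and $\bE[\textup{WALK}(B)]\,h_t(y)=R(B)$.
\end{proposition}
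\begin{proof}
Proposition~\ref{what} gives $|\lambda|\le1/2$. So each visit to the second branch ends the walk with probability at least $1/2$, and there are at most $t$ iterations between such visits.

Consider the quantity $\varsigma R(B)$, taken to be zero once the walk has returned $0$. By (\ref{gk}) it is a bounded martingale. Its final value is the output multiplied by $R(\emptyset)=h_t(y)$.
\end{proof}

The walk has a signed output, whereas line 9 of EXCHANGE needs a probability. We remove the signs by averaging with the most likely outcome.

\begin{proof}[Proof of Lemma~\ref{ratio}]
First let $z=y-i$ as above. Open $*$, open each $l\in[t]$ with probability $\pi_l$, and let $\Gamma$ be the open component of $*$. With fresh randomness, set
$$
\zeta=\frac{\widehat W(\Gamma)}{P(\Gamma)\,q(\overline\Gamma)}\cdot\text{WALK}(\overline\Gamma).
$$
By (\ref{top}) and Proposition~\ref{walk}, we have $\bE[\zeta]\,h_t(y)=h_t(y-i)$.

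Let $q_0=q(\overline{\{*\}})$, so that $q_0\ge e^{-\tau/3}$ by Proposition~\ref{nbr}. If $\Gamma=\{*\}$, the fraction above equals $q_0^{-2}$. Otherwise its absolute value is at most $e^{2\tau/3}/2<1$. Thus $|\zeta|\le q_0^{-2}$ always.

With probability $q_0^2$, we have $\Gamma=\{*\}$ and WALK takes its first branch in every iteration; in that case $\zeta=q_0^{-2}$. Let $\mathcal E$ be the event that this happens and that an independent coin of bias $1/(2q_0^2)$ comes up heads. Then $\Pr(\mathcal E)=1/2$. Repeat the experiment until $\mathcal E$ fails, and let $\zeta'$ be the resulting value of $\zeta$. The variable
$$
\rho=\tfrac12\,(q_0^{-2}+\zeta')
$$
has the same mean as $\zeta$, and it lies in $[0,q_0^{-2}]\subseteq[0,e^\tau]$.

For general $z$, return $0$ if $z$ violates one of the first $t$ constraints. Otherwise remove the elements of $y\setminus z$ one at a time, and multiply independent outputs of the procedure just described.
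\end{proof}

\section{Ratios in terms of $\Delta_1$ and $\amin$}\label{sec:cip}

We replace each row by constraints on its sorted prefixes. A variable may lie in a very large number of these. However, only polynomially many of them (in $j$ and $\Delta_1$) have demand $j$, and their failure probabilities decay exponentially in $j$. Theorem~\ref{main} follows from the next result with the parameters given in Proposition~\ref{params}.

\begin{theorem}\label{general}
Let $\theta,\tau>0$ satisfy $1-e^{-\theta}>15\tau$. The conclusion of Theorem~\ref{main} holds for every
$$
\beta\ \ge\ \beta_0:=\frac{\theta+\bigl(2\ln\Delta_1+15\ln(1/\tau)+3\theta\bigr)/\amin}{1-e^{-\theta}-15\tau}.
$$
\end{theorem}
\begin{proof}
Set
$$
g=1-e^{-\theta}-14\tau,\qquad L=2\ln\Delta_1+15\ln(1/\tau),\qquad \alpha=\theta/g\ge1,\qquad s=L/g .
$$
Write $\beta\hat x=w+r$, where $w$ is integral and $r\in[0,1)^n$. Let $p=(1-\tau)r$, and ignore the coordinates with $p_i=0$.

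\emph{The constraints.} For each row $k$, sort the variables in decreasing order of $A_{ki}$. For $t>0$, let $c_k(t)$ be the last coefficient in the shortest prefix of $p$-mass at least $t$, or zero if no such prefix exists. For each integer $j\ge1$ with $c_k(s+\alpha j)\ge1/j^2$, we impose the constraint
$$
|X\cap S_{kj}|\ge j,
$$
where $S_{kj}$ is the shortest prefix of $p$-mass at least $s+\alpha j$. There are at most $n$ such constraints per row.

\emph{They imply feasibility.} Suppose $X$ satisfies all of them. For each imposed $j$, the $j^{\text{th}}$ largest coefficient $A_{ki}$ with $i\in X$ is at least $c_k(s+\alpha j)$. Since $\sum_j1/j^2<2$, this gives $A_k\cdot X\ge\sum_{j\ge1}c_k(s+\alpha j)-2$. The function $c_k$ is non-increasing and at most one, so
$$
A_k\cdot p=\int_0^\infty c_k(t)\,dt\le s+\alpha+\alpha\sum_{j\ge1}c_k(s+\alpha j).
$$
Combining these bounds and using $\alpha\ge1$, we get
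$$
A_k\cdot(w+X)\ge A_k\cdot w+\frac{A_k\cdot p-s}{\alpha}-3\ge\frac{(1-\tau)\beta a_k-s}{\alpha}-3\ge a_k .
$$
The last step holds because $\beta\ge\beta_0$ and $(1-\tau)g\ge1-e^{-\theta}-15\tau$.

\emph{They satisfy (\ref{cond}).} Give each constraint of demand $j$ the value $\sigma=\tau/(2\Delta_1j^5)$. If $i\in S_{kj}$ then $A_{ki}\ge1/j^2$, so $i$ lies in at most $j^2\Delta_1$ constraints of demand $j$. The sum in (\ref{cond}) is therefore at most $\frac\tau2\sum_jj^{-2}\le\tau$.

Now fix one constraint, with set $S$ and demand $j$. Let $M=\sum_{i\in S}p_i\ge s+\alpha j$, and let $\xi=|Y\cap S|$ for $Y\sim\mu$. Since $gM\ge L+\theta j$, the exponential-moment bound gives
$$
\Pr(\xi\le j)\le e^{\theta j-(1-e^{-\theta})M}\le e^{-L-14\tau M}\le1/4 .
$$
Markov's inequality gives $\Pr(\xi>2M)\le1/2$. So some integer $N\in(j,2M]$ has $\Pr(\xi=N)\ge1/(8M)$, and we take the most likely one as the target. Both $N$ and $\sum_{i\in S}o_i$ are at most $M/\tau$, and hence $\epsilon\le8M^2\tau^{-1}e^{-L-14\tau M}$. Using $j\le M$ and $\tau M\le e^{\tau M-1}$, we obtain
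$$
\frac{2\epsilon e^{\tau N}}{\sigma^2}\le64\,\Delta_1^2\,\tau^{-3}M^{12}e^{-L-12\tau M}\le\frac{64}{e^{12}}\,\Delta_1^2\,\tau^{-15}e^{-L}<1 .
$$

\emph{The output.} Draw $X$ by Theorem~\ref{core}. Let $X'$ contain each $i$ independently with probability $(r_i-p_i)/(1-p_i)$, and output $x=w+(X\cup X')$. This is feasible and has mean $w+r=\beta\hat x$. For supermodular $\phi$ and fixed $X'$, the map $X\mapsto\phi(w+(X\cup X'))$ is supermodular. So $x$ is NSD.
\end{proof}

The parameters $\alpha$ and $s$ may be rounded up slightly to rational numbers; the effect is absorbed by the constant $c$ in Theorem~\ref{main}. The proof also applies when $\Delta_1\ge1$ is only an upper bound on the column sums.

\section{Multiplicity constraints}\label{sec:mult}

Suppose that we also require $x\le d$, for an integral vector $d$. As in \cite{KY,CHS}, we use the knapsack-cover inequalities of \cite{CFLP}. For $U\subseteq[n]$, let $a_k^U=a_k-\sum_{i\in U}A_{ki}d_i$. Every feasible integral solution satisfies
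\begin{equation}\label{kc}
\sum_{i\notin U}\min(A_{ki},a_k^U)\,x_i\ge a_k^U\qquad\text{for all $k$ with $a_k^U>0$.}
\end{equation}

\begin{corollary}
There is a value $\beta=2\ln\Delta_0+O(\log\log(\Delta_0+2))$ with the following property. Suppose that $\hat x\ge0$ satisfies (\ref{kc}) for $U=\{i:\beta\hat x_i\ge d_i\}$. Then in expected polynomial time we can sample an NSD integral vector $x$ with $Ax\ge a$, $x\le d$, and $\bE[x_i]=\min(d_i,\beta\hat x_i)$.
\end{corollary}
\begin{proof}
Set $x_i=d_i$ for $i\in U$. Dividing (\ref{kc}) by $a_k^U$ gives a CIP on the other variables, with unit demands and column sums at most $\Delta_0$. Apply Theorem~\ref{main} to it. For $i\notin U$ we get $x_i\le\lceil\beta\hat x_i\rceil\le d_i$.
\end{proof}

Such a vector $\hat x$, of cost at most the integral optimum, can be found by the ellipsoid method \cite{KY}.

\section{Lower bounds on the price of negative dependence}\label{sec:lb}

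The upper bound in Theorem~\ref{price}(a) follows from Theorem~\ref{main}, after replacing each $x_i$ by $\min(1,x_i)$. The lower bound holds for all distributions, since set cover on a ground set of size $\Delta$ has integrality gap $(1-o(1))\ln\Delta$; see \cite[Section 5.2]{CHS}. We now prove part (b).

\subsection{Negative correlation under conditioning}

Take the ground set $[m]$, and let the variables be the family $V$ of all its $\Delta$-element subsets. Element $k$ lies in a family $S_k\subseteq V$ of size $f=\binom{m-1}{\Delta-1}$. So $\hat x_i=1/f$ is a fractional solution, and its total weight is $m/\Delta$. We show that a ZNC cover with small marginals must use about one set per element.

\begin{theorem}\label{lb}
Fix $\Delta\ge2$ and $\eta\in(0,1/5)$, and let $m$ be sufficiently large. If $X\subseteq V$ is a random cover that is ZNC and has all marginals at most $\Delta/f$, then $\bE|X|\ge(1-5\eta)m$.
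\end{theorem}

If the marginals are at most $\beta/f$ with $\beta\le\Delta$, then $\bE|X|\le\beta m/\Delta$. So the theorem shows that the price of ZNC is at least $\Delta$.

\begin{proof}
Let $Q(B)=\Pr(X\cap B=\emptyset)$. The ZNC property says that $Q(B+i+j)\,Q(B)\le Q(B+i)\,Q(B+j)$ for distinct $i,j\notin B$. It follows that
\begin{equation}\label{logsub}
Q(B\cup B')\,Q(B\cap B')\le Q(B)\,Q(B')\qquad\text{for all }B,B'\subseteq V .
\end{equation}
Indeed, this is trivial if $Q(B\cup B')=0$. Otherwise $\ln Q$ is finite on all subsets of $B\cup B'$, and local submodularity implies submodularity. We will use (\ref{logsub}) to show that each element contributes separately to the improbability of $X$ lying inside a sparse set.

\emph{Choosing a scale.} For $T\ge1$, define
$$
r_k(T)=\min\bigl\{|B|/f:\ B\subseteq S_k,\ Q(B)\le e^{-T}\bigr\}.
$$
This is non-decreasing in $T$. It is at most $1$ because $Q(S_k)=0$, and it is at least $1/(2\Delta)$ because $1-Q(B)\le\Delta|B|/f$.

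Let $\kappa=\eta^{\Delta-1}/(4\Delta)$ and $T_j=\eta^{-j-1}\ln(2\Delta+1)$. By telescoping, for some $1\le j\le\lceil1/(\eta\kappa)\rceil$ the average over $k$ of $r_k(T_j)-r_k(T_{j-1})$ is at most $\eta\kappa$. Fix $T=T_j$, and note that $T$ is bounded independently of $m$.

Call $k$ \emph{stable} if $r_k(T)-r_k(\eta T)\le\kappa$. At least $(1-\eta)m$ elements are stable. Let $B_k$ attain the minimum in $r_k(T)$. For stable $k$, we have
\begin{equation}\label{stable}
B\subseteq B_k\ \text{ and }\ |B_k\setminus B|>\kappa f\qquad\Longrightarrow\qquad Q(B)>e^{-\eta T},
\end{equation}
since such a set has $|B|/f<r_k(\eta T)$.

\emph{Choosing an order.} Give the elements of $[m]$ independent uniform labels in $[0,1]$, and order them by decreasing label. Call a member of $B_k$ \emph{fresh} if $k$ is its first element.

Count the members of $B_k$ whose other $\Delta-1$ elements all have labels below $\eta$. This count has mean $\eta^{\Delta-1}|B_k|\ge2\kappa f$. Its variance is $O(f^2/m)$, since each member shares an element other than $k$ with $O(f/m)$ members. If $k$ has label at least $\eta$, then all the counted members are fresh. By Chebyshev's inequality, $B_k$ therefore has more than $\kappa f$ fresh members with probability at least $1-\eta-O(1/m)$.

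Hence we can fix an order, and a set $K$ of at least $(1-3\eta)m$ stable elements, such that $B_k$ has more than $\kappa f$ fresh members for each $k\in K$.

Now let $Y\subseteq V$ be arbitrary, and add the sets $B_k\setminus Y$, for $k\in K$, to a growing union in this order. The intersection of $B_k\setminus Y$ with the previous union contains no fresh member of $B_k$. So (\ref{logsub}) and (\ref{stable}) give
\begin{equation}\label{upper}
Q(V\setminus Y)\le\prod_{k\in K}e^{\eta T}\,Q(B_k\setminus Y).
\end{equation}

\emph{Planting.} Let $\rho=e^{-T}$. Form $Y$ from $X$ by adding each other variable independently with probability $\rho$. Since $Q(V\setminus y)=\Pr(X\subseteq y)$, we have
$$
\bE\Bigl[\frac{\rho^{|X|}}{Q(V\setminus Y)}\Bigr]
=\sum_{y:\,Q(V\setminus y)>0}\rho^{|y|}(1-\rho)^{|V\setminus y|}\sum_{x\subseteq y}\frac{\Pr(X=x)}{Q(V\setminus y)}\le1 .
$$
Jensen's inequality gives $\bE[\ln Q(V\setminus Y)]\ge-T\,\bE|X|$.

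On the other hand, a union bound gives $Q(B_k\setminus Y)\le\rho+\Delta|Y\cap S_k|/f$. For large $m$ we have $\bE|Y\cap S_k|/f\le\rho+\Delta/f\le2\rho$. Thus $\bE[Q(B_k\setminus Y)]\le(2\Delta+1)\rho\le e^{-(1-\eta)T}$. By (\ref{upper}) and Jensen's inequality again,
$$
\bE[\ln Q(V\setminus Y)]\le-|K|(1-2\eta)T\le-(1-5\eta)mT .
$$
Comparing the two estimates completes the proof.
\end{proof}

The separation persists for large demands. Give the same instance demand $b=\lceil\sqrt\Delta\,\rceil$, with $\hat x_i=b/f$ and $m$ large. As $\Delta\to\infty$, Theorem~\ref{main} produces NSD $0/1$ solutions with ratio $1+o(1)$. By Theorem~\ref{lb}, ZNC distributions need ratio at least $(1-o(1))\sqrt\Delta$.

\subsection{A matching strongly Rayleigh distribution}

A distribution is \emph{strongly Rayleigh} if the polynomial $\bE[\prod_{i\in X}z_i]$ is \emph{stable}, meaning that it has no zero with every $z_i$ in the open upper half-plane \cite{BBL}. The following argument assembles standard facts about transversal matroids, and completes the proof of Theorem~\ref{price}.

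\begin{proposition}
Let $\hat x$ be a fractional solution of a set cover instance whose sets have size at most $\Delta$. Then there is a strongly Rayleigh random cover with marginals at most $\Delta\hat x$.
\end{proposition}
\begin{proof}
Include every set with $\Delta\hat x_i\ge1$, and delete the elements that these sets cover. Assign each remaining element $k$ fractionally to the sets containing it, in proportion to $\hat x$. Set $i$ receives load at most $\Delta\hat x_i<1$. By integrality of the bipartite matching polytope, this assignment lies in the convex hull of the matchings that saturate all remaining elements.

Every point in the relative interior of this hull is the mean of a distribution that gives a matching $M$ probability proportional to $\prod_{(k,i)\in M}\lambda_{ki}$, for some positive weights $\lambda_{ki}$ \cite{WJ}. The matched sets cover the remaining elements. Their generating polynomial is proportional to the multi-affine part of $\prod_k\sum_i\lambda_{ki}z_i$. That product is stable, and taking the multi-affine part preserves stability \cite{COSW}. Boundary points follow by taking limits, using Hurwitz's theorem.
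\end{proof}

\appendix

\section{Relation to the Lov\'asz Local Lemma}\label{app:lll}

Theorem~\ref{core} can be read as a local lemma for threshold events. The usual distributions associated with the local lemma increase the probability of a local event by a bounded factor \cite{HSS}, and the correlation inequality of \cite{CHS} is of this type. Such factors accumulate over large sets of variables. EXCHANGE avoids them by pairing each repair with deletions in other outcomes of the experiment. This requires controlling its density at every set $y$, however unlikely.

The connection between the local lemma and partition functions with negative weights is due to Shearer and to Scott \& Sokal \cite{SS}. Identity (\ref{gk}) is a Gruber--Kunz equation \cite{GK}, and WALK applies the von Neumann--Ulam method \cite{FL} to it. Percolation was used to sample polymers in \cite{BCP}, and subcritical recursions were used for perfect sampling in \cite{AJ}. The planting step in Theorem~\ref{lb} is familiar from proofs of the spread lemma \cite{MNSZ}.

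The factor $2$ in our ratio arises because two constraints can interact through a third, which leads to $\sigma_k^2$ in (\ref{cond}). A similar square appears in the threshold for sampling hypergraph independent sets \cite{HSZ}.

\section{Auxiliary results}

The existence of the following coupling goes back to Efron \cite{Efron}. We include the construction because we need to sample from it.

\begin{proposition}\label{coupling}
The coupling $\nu_k$ of Section~\ref{sec:alg} exists, and both of its conditional laws can be sampled in polynomial time.
\end{proposition}
\begin{proof}
First draw $|u|$ from its required law, and note that $|u|<N_k=|v|$. Then reveal $u$ and $v$ together, one element of $S_k$ at a time. Suppose that a set must still receive $t$ elements. It contains the current element $i$ with probability
$$
\frac{o_ie_{t-1}}{o_ie_{t-1}+e_t},
$$
where $e_t$ is the $t^{\text{th}}$ elementary symmetric polynomial in the odds of the later elements. By Newton's inequalities, this probability is non-decreasing in $t$.

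Use the same uniform random number for both sets. The remaining count for $u$ never exceeds that for $v$: their difference drops by at most one per step, and it stays zero once it is zero. Hence $u\subset v$.

The pair of remaining counts is a Markov chain with $O(n^2)$ states. Conditioning on $u$ or on $v$ only restricts its starting state and its transitions, so the conditional laws can be sampled by dynamic programming.
\end{proof}

\begin{proposition}\label{params}
Let $\theta=2\ln(1+\sqrt\gamma)$ and $\tau=1/\lceil100\,\amin(1+\gamma)\rceil$. Then $1-e^{-\theta}>15\tau$, and $\beta_0\le1+2\gamma+O(\ln(1+\sqrt\gamma))$.
\end{proposition}
\begin{proof}
Note that $\gamma\,\amin\ge\max(\ln2,\ \ln\amin,\ \ln\Delta_1)$.

Suppose $\gamma\le1$. Then $15\tau\le\gamma/4$ and $\ln(1/\tau)/\amin=O(\gamma)$, so the numerator of $\beta_0$ is $\theta+O(\gamma)$. The denominator is $\theta-O(\gamma)$. It is also at least $\frac34\sqrt\gamma-\gamma/4\ge\sqrt\gamma/2$, by concavity of $t\mapsto1-(1+t)^{-2}$ on $[0,1]$. Hence $\beta_0=1+O(\sqrt\gamma)$.

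Suppose $\gamma\ge1$. Then the numerator is at most $2\gamma+O(\ln(1+\gamma))$, and the denominator is at least $1-1.15/(1+\gamma)>0.4$. Hence $\beta_0\le2\gamma+O(\ln(1+\gamma))$.
\end{proof}

\end{document}
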